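\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aub}{\alpha_{UB}}

\begin{document}
\title{Latent Sentiment Detection in Vertex-Transitive Homophilic Networks: A Sharp $16/7$ Converse for the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the partition function bound of Prabhu, Negi and Rodrigues can be improved. In their model, a hidden bit sets the sign of the field in a ferromagnetic Ising network of $n$ users, whose sentiments are observed through binary symmetric channels. Fix the field strength and the channel. Up to an additive $O(n^{-1/4})$, we show that the optimal error exponent on every vertex-transitive network is at most $16/7$ times the exponent of their bound. No smaller constant works for all parameters, since the complete network approaches $16/7$ in a weak-field, high-noise limit. On an arbitrary ferromagnetic network the factor is at most $\kappa+4/3$, where $\kappa$ is the mean square of the users' expected sentiments divided by their squared mean, and the worst case is at least $\kappa$. Finally, for sufficiently reliable channels, knowing the log partition function up to a bounded error does not determine the exponent within any factor below $2$. Under the Small-Set Expansion Hypothesis, achieving such a factor is also NP-hard.
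\end{abstract}

\section{Introduction}
Posts on an online social network give a noisy picture of what its members think, and connected members tend to think alike. Prabhu, Negi and Rodrigues \cite{pnr} treat the detection of the sentiment behind such posts as a communication problem. The network is a random code that carries one bit, and the classifier applied to each post is a noisy channel. They bound the error probability of the optimal detector from above by a ratio of Ising partition functions. They then compare the complete, star and closed-chain networks by the exponent of this bound.

Such a comparison is only as reliable as the bound is tight, and \cite{pnr} gives no converse. We therefore ask two questions.
\begin{enumerate}
\item By how much can the true error exponent exceed the exponent of the bound?
\item Could another bound of the same kind, or any efficiently computable bound, do much better?
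\end{enumerate}
For vertex-transitive networks, the answer to the first question, in the worst case over the parameters, is a factor of exactly $16/7$. The same upper bound holds for the star, and so for all three topologies of \cite{pnr}. For general ferromagnetic networks we determine the worst-case factor to within an additive $4/3$, in terms of how unequal the users' expected sentiments are. For the second question, we show that a factor of $2$ cannot be avoided. This is unconditional for bounds that are insensitive to bounded changes in the log partition function. For polynomial-time bounds it rests on a complexity hypothesis.

We know of no earlier converse that is within a universal constant of the bound of \cite{pnr} at all noise levels. Tong and Negi \cite{tn1,tn2} prove upper and lower bounds in a similar model, but their target is the majority or supermajority of the expressed sentiments. Work on testing for fields in Ising models \cite{mmy,bmr} locates detection thresholds from noiseless spins.

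Our argument draws on several earlier ideas. Evans, Kenyon, Peres and Schulman \cite{ekps} compared correlated Ising observations with independent ones on trees, and Abbe and Boix-Adser\`a \cite{ab} proved a related inequality on series-parallel graphs. We obtain the comparison that we need from the correlation inequality of Ding, Song and Sun \cite{dss}. We combine it with the symbol-by-symbol tilting used in lower bounds for two codewords \cite{berlekamp,sgb}. To reach the sharp constant, we tilt at a weaker field than the true one and return to the true field by convexity. Our hardness proof follows the idea of Carlson, Davies, Kolla and Perkins \cite{cdkp} that a ferromagnet with constrained magnetization can encode a balanced cut problem.

Section II recalls the model and the bound. Section III states the converse and its consequences for the error exponent. Section IV gives the extremal networks and the limits on computation, and Section V concludes. The proofs are in the Appendix.

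\section{Latent sentiment detection problem}
\subsection{Model}
Let $A$ be the adjacency matrix of an undirected graph on $n\ge2$ nodes, let $\theta\ge0$, and let $\be$ be the all-ones vector. For $h\in\mathbb R$ and $\bx\in\{-1,+1\}^n$, define
\begin{equation}
\mu_h(\bx)=\frac{\exp\{\theta\bx^TA\bx+h\be^T\bx\}}{Z(h)},
\end{equation}
where $Z(h)=Z(-h)$ is the partition function. The latent sentiment $t$ is uniform on $\{-1,+1\}$. Given $t$, the expressed sentiments $\bx$ have law $\mu_{\gamma t}$, where $\gamma>0$. The observation $\by$ is obtained by flipping each $x_i$ independently with probability $p\in(0,1/2)$. We put
\[
\varepsilon=\tfrac12\log\frac{1-p}{p}>0,\qquad \rho=\tanh\varepsilon=1-2p,
\]
and write $P_h$ for the law of $\by$ when $\bx\sim\mu_h$. Sections II and III apply equally to any symmetric nonnegative matrix $A$, and $\theta$ may depend on $n$ there.

Let $m_i(h)$ be the mean of $x_i$ under $\mu_h$. For $h>0$, define the average sentiment and the \emph{disparity} by
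\begin{equation}
m(h)=\frac1n\sum_i m_i(h)=\frac1n(\log Z)'(h),\qquad
\kappa(h)=\frac{\frac1n\sum_i m_i(h)^2}{m(h)^2}\ge1 .
\end{equation}
We call a sequence of networks with $n\to\infty$ \emph{egalitarian} if $\kappa(h)\to1$ for every fixed $h\in(0,\gamma]$. A vertex-transitive network, such as the complete network or the closed chain, has $\kappa\equiv1$.

\subsection{MAP detector and the partition function bound}
The maximum a posteriori (MAP) detector knows the network and all the parameters. Its error probability is
\begin{equation}
P_e=\frac12\sum_{\by}\min\{P_\gamma(\by),P_{-\gamma}(\by)\}.
\label{pe}
\end{equation}
Theorem 1 of \cite{pnr} states that $P_e\le P_{e,UB}$, where
\begin{equation}
P_{e,UB}=\min_b\left(\frac{\cosh2b+\cosh2\varepsilon}{2\cosh^2\varepsilon}\right)^{n/2}\frac{Z(\gamma-u)}{Z(\gamma)},
\qquad u=\frac12\log\frac{\cosh(b+\varepsilon)}{\cosh(b-\varepsilon)} .
\label{ub}
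\end{equation}
We compare the two exponents
\[
\alpha_n=-\frac1n\log P_e,\qquad \aub=-\frac1n\log P_{e,UB}.
\]
It is convenient to use $u$ as the variable. We have $\tanh u=\rho\tanh b$, so $u$ ranges over $(-\varepsilon,\varepsilon)$. The two factors in \eqref{ub} equal $e^{nc(u)}$ and $e^{-nW(u)}$, where
\[
c(u)=-\frac12\log\left(1-\frac{\sinh^2u}{\sinh^2\varepsilon}\right),\qquad
W(u)=\int_{\gamma-u}^{\gamma}m(h)\,dh .
\]
Both $Z$ and $c$ are even and increase away from zero. Hence
\begin{equation}
\aub=\max_{0\le u\le\gamma,\ u<\varepsilon}\{W(u)-c(u)\}.
\label{aub}
\end{equation}
Note also that
\begin{equation}
\E[e^{-by_i}\mid\bx]=\frac{\cosh(b-\varepsilon x_i)}{\cosh\varepsilon}=e^{c(u)-ux_i}.
\label{mgf}
\end{equation}
So \eqref{ub} is the Chernoff bound on $P_\gamma(\be^T\by\le0)$. In particular, it bounds the error of the plain majority vote.

\section{Converse analysis of sentiment detection}
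\subsection{$P_e$ lower bound}
Our lower bounds contain the same ratio of partition functions as \eqref{ub}.

\begin{theorem}\label{t1}
For every network, every $\theta\ge0$ and every $0<\beta\le\gamma$,
\begin{align}
P_e&\ge\frac12\,\frac{Z(\beta)}{Z(\gamma)}\,
e^{-\gamma\varepsilon\sqrt n/\beta}\prod_{i=1}^n\sqrt{1-\rho^2m_i(\beta)^2},\label{lb1}\\
P_e&\ge\frac12\,\frac{Z(0)}{Z(\gamma)}\,2^{-\gamma/\beta}\,e^{-n\gamma m(\beta)}.\label{lb2}
\end{align}
\end{theorem}
\emph{Proof:} See Appendix A.

The two bounds describe two ways to make an error. In \eqref{lb1}, the users behave as if the field were only $\beta$, and the channel hides the remaining evidence. In \eqref{lb2}, the users themselves take the wrong side.

\subsection{Error exponent}
Our main result says that one of these two events is always likely enough to limit any improvement of \eqref{ub}.

\begin{theorem}\label{t2}
For every network, every $\theta\ge0$ and every $0<\eta<\gamma$,
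\begin{equation}
\aub\le\alpha_n\le K^*\aub+\Delta,
\end{equation}
where
\[
K^*=\min\Big\{\kappa(\gamma)+\frac43,\ \max_{\eta\le h\le\gamma}\kappa(h)+\frac97\Big\},
\qquad
\Delta=2\eta+\frac{\gamma(\varepsilon+2)}{\eta\sqrt n}.
\]
The choice $\eta=\gamma n^{-1/4}$ gives $\Delta=(2\gamma+\varepsilon+2)n^{-1/4}$.
\end{theorem}

\begin{corollary}\label{c1}
On every vertex-transitive network, and for every $\theta\ge0$,
\begin{equation}
e^{-(2\gamma+\varepsilon+2)n^{3/4}}\,(P_{e,UB})^{16/7}\le P_e\le P_{e,UB}.
\end{equation}
For fixed $\gamma$ and $\varepsilon$, every egalitarian sequence of networks, including the sequence of stars, satisfies $\limsup_n\alpha_n/\aub\le16/7$.
\end{corollary}
\emph{Proof:} See Appendix B for both statements.

There is no assumption on the degrees or on decay of correlations, so these bounds also hold at and beyond a phase transition. By \eqref{mgf}, the majority vote asymptotically attains at least $7/16$ of the MAP exponent on egalitarian networks, although it uses neither the graph nor the parameters.

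\section{Error exponent of different networks}
In this section the graphs are simple and unweighted, and $\theta>0$ is fixed.

\subsection{Networks on which the bound is loosest}
\begin{theorem}\label{t3}
(a) On the complete network, $\alpha_n\to\min\{2\gamma,\log\cosh\varepsilon\}$.

(b) Fix a real $k\ge1$. Take a clique on $\lceil n/k\rceil$ nodes and leave the other nodes isolated. Then $\kappa(h)\le k$ for all $h>0$. If $\varepsilon$ is chosen so that $\log\cosh\varepsilon=2\gamma$, then
\[
\liminf_{\gamma\to0}\ \liminf_{n\to\infty}\ \frac{\alpha_n}{\aub}\ge
\begin{cases}16/(8-k),&1\le k\le4,\\ k,&k\ge4.\end{cases}
\]
\end{theorem}
\emph{Proof:} See Appendix C.

The case $k=1$ shows that the constant $16/7$ cannot be lowered. Also $16/(8-k)\ge k$ on $[1,4]$. So among networks with $\kappa(\gamma)\le k$, the worst asymptotic ratio over all parameters lies between $k$ and $k+4/3$.

On the complete network with $\log\cosh\varepsilon=2\gamma$, the ratio has a closed form, also derived in Appendix C:
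\begin{equation}
\lim_{n\to\infty}\frac{\alpha_n}{\aub}=\frac{2\gamma}{\gamma-c(\gamma)},\qquad
c(\gamma)=\frac12\log\frac{4+4e^{-2\gamma}}{4+3e^{-2\gamma}+e^{-4\gamma}} .
\label{closed}
\end{equation}
Some of its values are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\gamma$&$1$&$0.5$&$0.1$&$0.01$&$\to0$\\ \hline
$\lim\alpha_n/\aub$&$2.03$&$2.09$&$2.23$&$2.28$&$16/7$
\end{tabular}
\end{center}
The constant is a product of two losses. Reversing the whole network costs $2\gamma$ per user, but the ratio of partition functions registers only $\gamma$. The bound then gives up a further $c(\gamma)\sim\gamma/8$ for channel noise. Together these give $2\times\frac87$.

\subsection{Computation of the exponent}
Ferromagnetic partition functions in a uniform field, and hence $\aub$, can be approximated in randomized polynomial time \cite{js}. The true exponent behaves differently.

The Small-Set Expansion Hypothesis \cite{rs,rst} asserts that for each $\xi>0$ there is a $\sigma>0$ for which the following task is NP-hard. Given a graph, decide whether some node set of normalized volume $\sigma$ has edge expansion at most $\xi$, or all such sets have edge expansion at least $1-\xi$.

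\begin{theorem}\label{t4}
Fix $\theta,\gamma,\varepsilon>0$ with $\log\cosh\varepsilon\ge2\gamma$.

(a) There are two sequences of vertex-transitive networks, with equal sizes and degrees, whose functions $\log Z(h)$ differ by $O(1)$ uniformly in $h$, such that $\alpha_n\to\gamma$ on one and $\alpha_n\to2\gamma$ on the other.

(b) Assume the Small-Set Expansion Hypothesis. For every $0<\nu<\gamma/2$, it is NP-hard to distinguish networks with $\alpha_n\le\gamma+\nu$ from networks with $\alpha_n\ge2\gamma-\nu$. The networks produced by the reduction are egalitarian as their size grows.
\end{theorem}
\emph{Proof:} See Appendix D.

For very reliable channels, \eqref{ub} already meets this barrier on every network. The classical Bhattacharyya bound \cite{kailath}, applied to $\bx$, gives $\alpha_n\le2W(\gamma)+(\log4)/n$. For $\varepsilon>\gamma$ we have $\aub\ge W(\gamma)-c(\gamma)$. Here $W(\gamma)\ge\log\cosh\gamma$, while $c(\gamma)\to0$ as $\varepsilon\to\infty$ with $\gamma$ fixed.

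\section{Conclusion}
We have given a converse to the partition function bound for latent sentiment detection in ferromagnetic networks. On vertex-transitive networks its exponent can be improved asymptotically by a factor of at most $16/7$, and the complete network is extremal. On other networks the worst-case factor equals the disparity up to an additive $4/3$. The constant $16/7$ is sharp as a supremum over $(\gamma,\varepsilon)$. We have not found the best factor for each fixed pair. We also leave open whether some efficiently computable bound attains the factor $2$ on egalitarian networks at all noise levels.

\appendices
\section{Proof of Theorem \ref{t1}}
Throughout the appendices we use the following facts about finite Ising models with nonnegative couplings. Here $\langle\cdot\rangle_{\mathbf g}$ denotes expectation under the field vector $\mathbf g$.
\begin{itemize}
\item \emph{FKG and Griffiths inequalities} \cite[Ch.~3]{fv}. The mean of a spin is nondecreasing in each field. For nonnegative fields it is also nondecreasing in each coupling. In particular, $m_i(h)\ge\tanh h$ for $h\ge0$.
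\item \emph{GHS inequality} \cite{ghs}. Each $m_i$ is concave on $[0,\infty)$.
\item \emph{Ding--Song--Sun inequality} \cite[Thm.~1.1]{dss}. For every real vector $\mathbf g$, every nonnegative vector $\mathbf h$ and every spin $\sigma$,
\begin{equation}
\langle\sigma\rangle_{\mathbf g+\mathbf h}-\langle\sigma\rangle_{\mathbf g-\mathbf h}\le\langle\sigma\rangle_{\mathbf h}-\langle\sigma\rangle_{-\mathbf h}.
\label{dss}
\end{equation}
\end{itemize}

\emph{Step 1: one observation given the past.}
Let $\psi=\log\cosh$, and define $d_i\in(0,\varepsilon]$ by $\tanh d_i=\rho\,m_i(\beta)$. Fix $i$ and $y_1,\dots,y_{i-1}$, and write
\[
P_{\pm\beta}(y_i\mid y_1,\dots,y_{i-1})=\tfrac12e^{\lambda_\pm y_i-\psi(\lambda_\pm)} .
\]
We claim that
\begin{equation}
0\le\lambda_+-\lambda_-\le2d_i .
\label{gap}
\end{equation}
Adjoin $y_i$ to the network as a new spin, coupled only to $x_i$, with strength $\varepsilon$. Let $\mathbf h$ equal $\beta$ on the original nodes and $0$ on the new one. Let $\mathbf g$ equal $\varepsilon y_j$ at the nodes $j<i$, zero at the nodes $j\ge i$, and $s$ at the new node. By Bayes' rule, $\langle y_i\rangle_{\mathbf g\pm\mathbf h}=\tanh(\lambda_\pm+s)$. Also $\langle y_i\rangle_{\pm\mathbf h}=\pm\tanh d_i$. The FKG inequality gives $\lambda_+\ge\lambda_-$. Taking $s=-(\lambda_++\lambda_-)/2$ in \eqref{dss} gives the upper bound in \eqref{gap}.

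\emph{Step 2: a law that favors neither hypothesis.}
Choose $\lambda\in[\lambda_-,\lambda_+]$ such that
\[
\psi(\lambda_+)-\psi(\lambda_-)=(\lambda_+-\lambda_-)\tanh\lambda .
\]
Define a law $R$ for $\by$ by $R(y_i\mid y_1,\dots,y_{i-1})=\frac12e^{\lambda y_i-\psi(\lambda)}$. The $i$th increment of $L=\log(P_\beta/P_{-\beta})$ is $(\lambda_+-\lambda_-)(y_i-\tanh\lambda)$. Under $R$ these increments are martingale differences, each with variance at most $4\varepsilon^2$. Hence
\begin{equation}
\E_R|L|\le2\varepsilon\sqrt n .
\label{L}
\end{equation}

The two conditional divergences at step $i$ are
\[
\psi(\lambda_\pm)+(\lambda-\lambda_\pm)\tanh\lambda-\psi(\lambda).
\]
They vanish if $\lambda_+=\lambda_-$. Otherwise, both equal the gap at $\lambda$ between $\psi$ and its chord over $[\lambda_-,\lambda_+]$. Integrating by parts twice, this gap is $\int G\psi''$, where $G$ is the tent function on $[\lambda_-,\lambda_+]$ with its peak at $\lambda$ and with height
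\[
\frac{(\lambda-\lambda_-)(\lambda_+-\lambda)}{\lambda_+-\lambda_-}\le\frac{d_i}2 .
\]
By \eqref{gap}, for $0\le\tau\le d_i/2$ the set $\{G>\tau\}$ is an interval of length at most $2(d_i-2\tau)$. Since $\psi''$ is even and decreases away from zero, its integral over this interval is at most $2\tanh(d_i-2\tau)$. Therefore
\[
\int G\psi''\le\int_0^{d_i/2}2\tanh(d_i-2\tau)\,d\tau=\psi(d_i).
\]
The chain rule for relative entropy now gives
\begin{equation}
D(R\|P_{\pm\beta})\le\sum_i\psi(d_i)=-\frac12\sum_i\log\big(1-\rho^2m_i(\beta)^2\big).
\label{KL}
\end{equation}

\emph{Step 3: from $\beta$ to $\gamma$.}
For fixed $\by$, the function $h\mapsto\log(Z(h)P_h(\by))$ is the logarithm of a sum of exponentials, and so is convex. At $h=\pm\gamma$ it therefore lies on or above the line through its values at $\pm\beta$. As $Z$ is even,
\[
\log\min\{P_\gamma,P_{-\gamma}\}\ge\log\frac{Z(\beta)}{Z(\gamma)}+\frac12\log(P_\beta P_{-\beta})-\frac{\gamma}{2\beta}|L| .
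\]
By \eqref{pe} and Jensen's inequality,
\begin{align*}
\log(2P_e)&\ge\E_R\log\frac{\min\{P_\gamma,P_{-\gamma}\}}{R}\\
&\ge\log\frac{Z(\beta)}{Z(\gamma)}-\frac{D(R\|P_\beta)+D(R\|P_{-\beta})}2-\frac\gamma{2\beta}\E_R|L| .
\end{align*}
Substituting \eqref{L} and \eqref{KL} proves \eqref{lb1}.

\emph{Step 4: the second bound.}
Revealing $\bx$ cannot increase the MAP error. With $\E_0$ denoting expectation under $\mu_0$,
\begin{equation}
2P_e\ge\sum_{\bx}\min\{\mu_\gamma(\bx),\mu_{-\gamma}(\bx)\}=\frac{Z(0)}{Z(\gamma)}\,\E_0e^{-\gamma|\be^T\bx|}.
\label{genie}
\end{equation}
The last expectation is at least $\exp\{-\gamma\E_0|\be^T\bx|\}$. Moreover,
\[
\beta\,\E_0|\be^T\bx|\le\log\E_0e^{\beta|\be^T\bx|}\le\log\frac{2Z(\beta)}{Z(0)}\le\log2+n\beta m(\beta).
\]
This proves \eqref{lb2}. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}
The inequality $\aub\le\alpha_n$ is the bound of \cite{pnr}, and also follows from \eqref{mgf}. We prove the other inequality.

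\emph{Step 1: one parameter for the channel.}
Put $r=2\log\cosh\varepsilon$, so that $r/2<\varepsilon$. The function $-\frac12\log(1-\rho^2s^2)$ is convex in $s^2$, vanishes at $s=0$ and equals $r/2$ at $s=1$. Hence
\begin{equation}
-\tfrac12\log(1-\rho^2s^2)\le rs^2/2,\qquad0\le s\le1 .
\label{q1}
\end{equation}
If $u=sr/2$ with $0\le s\le1$, then $\sinh u\le s\sinh(r/2)=(s\rho/2)\sinh\varepsilon$. Applying \eqref{q1} at $s/2$ gives
\begin{equation}
c(u)\le u^2/(2r),\qquad0\le u\le r/2 .
\label{q2}
\end{equation}

Write
\[
\tilde\alpha=\alpha_n-\Delta,\quad \ell=\gamma-\eta,\quad M=m(\gamma),\quad
\kappa_0=\kappa(\gamma),\quad\kappa_1=\max_{\eta\le h\le\gamma}\kappa(h).
\]
Theorem \ref{t1} yields three inequalities:
\begin{align}
\tilde\alpha&\le\tfrac r2\kappa_0M^2\le\tfrac r2M,\label{A}\\
\tilde\alpha&\le W(u)+\tfrac r2\kappa_1m(\gamma-u)^2\qquad(0\le u\le\ell),\label{B}\\
\tilde\alpha&\le W(\ell)+\ell\,m(\eta).\label{C}
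\end{align}
For \eqref{A} and \eqref{B}, use \eqref{lb1} and \eqref{q1} at $\beta=\gamma$ and at $\beta=\gamma-u$, together with $m_i^2\le m_i$. For \eqref{C}, use \eqref{lb2} at $\beta=\eta$, together with $W(\gamma)+\gamma m(\eta)\le W(\ell)+\ell m(\eta)+2\eta$. In each case the remaining terms total at most $\Delta$.

\emph{Step 2: the choice of $u$.}
From now on, let $u$ maximize $W(u)-u^2/(2r)$ over $[0,\min\{\ell,r/2\}]$, and call the maximum $U$. By \eqref{aub} and \eqref{q2}, $U\le\aub$. It suffices to prove
\begin{equation}
\tilde\alpha\le(\kappa_0+\tfrac43)U\qquad\text{and}\qquad\tilde\alpha\le(\kappa_1+\tfrac97)U .
\label{goal}
\end{equation}
Put $z=m(\gamma-u)\in(0,M]$. The objective has positive derivative at $0$, and derivative $z-u/r$ at the maximizer. So $0<u\le rz$, and $u$ equals at least one of $r/2$, $rz$ and $\ell$. Since $m$ is concave, the quantity $X=W(u)-u(M+z)/2$ is nonnegative. Using $u\le rz$, we get
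\begin{equation}
U=X+\frac{u(M+z)}2-\frac{u^2}{2r}\ge X+\frac{uM}2 .
\label{U}
\end{equation}

\emph{Case 1: $u=r/2$.}
By \eqref{A} and \eqref{U}, $\tilde\alpha\le rM/2\le2U$, which implies \eqref{goal}.

\emph{Case 2: $u=rz$.}
Here $U\ge rzM/2$. So \eqref{A} and \eqref{B} give
\begin{equation}
\frac zM\,\tilde\alpha\le\kappa_0U,\qquad
\tilde\alpha\le U+\frac r2(1+\kappa_1)z^2\le\Big(1+(1+\kappa_1)\frac zM\Big)U .
\label{two}
\end{equation}
Use the first inequality if $z/M\ge\kappa_1/(1+\kappa_1)$, and the second otherwise. Either way $\tilde\alpha\le(\kappa_1+1)U$, which proves the second part of \eqref{goal}.

For the first part, consider the line through $(\gamma-u,z)$ and $(\gamma,M)$, and let $aM$ be its value at $\eta$. By concavity it lies on or above $m$ on $[\eta,\gamma-u]$. Hence $0<a\le1$, $m(\eta)\le aM$ and $W(\ell)\le X+\ell M(1+a)/2$. By \eqref{C} and \eqref{U},
\[
\tilde\alpha\le X+\frac{\ell M}2(1+3a)\le(1+3a)\frac\ell u\,U .
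\]
The equation of the line gives $1=z/M+(1-a)u/\ell$. Multiplying this by $\tilde\alpha$ and using \eqref{two}, we obtain
\[
\tilde\alpha\le\big(\kappa_0+(1-a)(1+3a)\big)U\le(\kappa_0+\tfrac43)U .
\]

\emph{Case 3: $u=\ell$.}
Put
\[
a=\frac zM,\qquad v=\frac{\ell}{rM},\qquad T=1+a-v,\qquad T'=\frac{2U}{\ell M}.
\]
Then $0<v\le a\le1$, and $T'\ge T\ge1$ by the equality in \eqref{U}. Dividing \eqref{A}, \eqref{C} and \eqref{B} by $\ell M/2$ gives
\begin{equation}
\frac{2\tilde\alpha}{\ell M}\le\min\Big\{\frac{\kappa_0}v,\ \ T'+v+2a,\ \ T'+v+\frac{\kappa_1a^2}v\Big\}.
\label{three}
\end{equation}
Let $(k,\omega)$ be either $(\kappa_0,\frac43)$ or $(\kappa_1,\frac97)$, and put $K=k+\omega$. Suppose, for a contradiction, that $\tilde\alpha>KU$. The left side of \eqref{three} then exceeds $KT'$. Since $T'\ge T$, the first two entries give
\begin{equation}
KvT<k,\qquad(K-1)T<v+2a .
\label{fail}
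\end{equation}
As $v+2a=3a+1-T\le4-T$, we have $KT<4$. As also $v+2a=3v+2T-2$, eliminating $v$ from \eqref{fail} gives
\[
f(K,T):=(K-3)T^2+2T-3+\frac{3\omega}K<0 .
\]
For $K\ge1+\omega$ we have $K^2>4\ge3\omega$, so $\partial f/\partial K=T^2-3\omega/K^2>0$. Therefore
\begin{equation}
f(1+\omega,T)<0,\qquad1\le T<\frac4{1+\omega}.
\label{quad}
\end{equation}

If $\omega=\frac43$, then $f(1+\omega,T)=-\frac23T^2+2T-\frac97$. This concave function equals $\frac1{21}$ at $T=1$ and $\frac9{49}$ at $T=\frac{12}7$, contradicting \eqref{quad}.

If $\omega=\frac97$, then $f(1+\omega,T)=\frac57(T-\frac{21}{20})(\frac74-T)$. So \eqref{quad} forces $d:=T-1=a-v<\frac1{20}$. The second inequality in \eqref{fail} gives $3v+2d>\frac97$, so $v>d$. The first gives $(1+k)v<k$. The third entry of \eqref{three} now yields
\[
\Big(k+\frac27\Big)(1+d)<v+\frac{k(v+d)^2}v=(1+k)v+2kd+\frac{kd^2}v<k+3kd .
\]
Hence $kd>\frac17$. But $K<4$ gives $k<\frac{19}7$, so $kd<\frac{19}{140}<\frac17$. This contradiction completes the proof of \eqref{goal}, and of Theorem \ref{t2}.

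\emph{Proof of the corollary.}
The first statement is Theorem \ref{t2} with $\kappa\equiv1$ and $\eta=\gamma n^{-1/4}$.

For the second, fix $\eta$. On $[\eta,\gamma]$ each $m_i$ lies in $[\tanh\eta,1]$ and, by concavity, is $(1/\eta)$-Lipschitz. So the functions $\kappa$ have a common Lipschitz constant there, and along an egalitarian sequence they converge to $1$ uniformly. Also, \eqref{aub} and $m(h)\ge\tanh h$ give $\aub\ge\alpha_0$ for some $\alpha_0>0$ that depends only on $\gamma$ and $\varepsilon$. Thus
\[
\limsup_n\alpha_n/\aub\le\tfrac{16}7+2\eta/\alpha_0,
\]
and we let $\eta\to0$. On the star all leaves have the same mean, so the empirical variance of the $m_i(h)$ is at most $1/n$. Hence $\kappa(h)\le1+1/(n\tanh^2h)\to1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t3}}
For a node set $S$, let $\partial S$ be the set of edges with exactly one end in $S$. Put
\[
\alpha^*=\min\{2\gamma,\log\cosh\varepsilon\},\qquad\Lambda_0=\frac{2\gamma+\log2}{4\theta}.
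\]

\begin{lemma}\label{cuts}
(a) If $|S|\ge n/2$, then $P_e\ge\frac14e^{-2\gamma|S|-4\theta|\partial S|}$.

(b) Let $0<\delta<1/2$. If $|\partial S|\ge\Lambda_0n$ whenever $\delta n\le|S|\le(1-\delta)n$, then
\[
\alpha_n\ge\alpha^*-(4\gamma+2\varepsilon)\delta-(\log3)/n .
\]

(c) If $|\partial S|\ge\Lambda|S|$ whenever $|S|\le n/2$, then for all $h$,
\[
0\le\log Z(h)-\theta\be^TA\be-n|h|\le\log2+ne^{-4\theta\Lambda}.
\]
\end{lemma}

\emph{Proof:}
(a) Given $\bx$, reverse all spins in $S$ or all spins in its complement, choosing the part with the larger sum. The result $\bx'$ satisfies $\be^T\bx'\le0$ and $\mu_\gamma(\bx')\ge e^{-2\gamma|S|-4\theta|\partial S|}\mu_\gamma(\bx)$. The map is at most two-to-one, and $2P_e\ge\mu_\gamma(\be^T\bx\le0)$ by \eqref{genie}. Summing over $\bx$ gives the claim.

(b) Let $S$ be the set of negative spins of $\bx$. The unnormalized weight of $\bx$ is
\begin{equation}
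\exp\{\theta\be^TA\be-4\theta|\partial S|+h(n-2|S|)\}.
\label{weight}
\end{equation}
We bound $P_\gamma(\be^T\by\le0)$, which is at least $P_e$, according to the size of $S$.
\begin{itemize}
\item By comparison with $\bx=\be$, the range $\delta n\le|S|\le(1-\delta)n$ has probability at most $2^ne^{-4\theta\Lambda_0n}=e^{-2\gamma n}$.
\item By comparison of $\bx$ with $-\bx$, the range $|S|>(1-\delta)n$ has probability at most $e^{-2\gamma(1-2\delta)n}$.
\item If $|S|<\delta n$, then \eqref{mgf} with $b=\varepsilon$ bounds the conditional probability of $\be^T\by\le0$ by $e^{2\varepsilon\delta n}(\cosh\varepsilon)^{-n}$.
\end{itemize}
Adding the three terms gives the claim.

(c) The two constant configurations give the lower bound. The upper bound follows from \eqref{weight} and $\sum_Se^{-4\theta|\partial S|}\le2(1+e^{-4\theta\Lambda})^n$. \hfill$\blacksquare$

\emph{Part (a) of the theorem.}
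Theorem \ref{t1} with $\beta=\gamma$, together with $m_i\le1$, gives $\limsup_n\alpha_n\le\alpha^*$ for any sequence of networks. On the complete network $|\partial S|=|S|(n-|S|)$, so Lemma \ref{cuts}(b) applies for each fixed $\delta$ and all large $n$. Hence $\alpha_n\to\alpha^*$.

\emph{Part (b).}
The nodes of the clique share a mean $\bar m(h)\ge\tanh h$, and the isolated nodes have mean $\tanh h$. So $\sum_im_i^2\le\bar m\sum_im_i$ and $m\ge\bar m/k$, which give $\kappa(h)\le k$. A detector that uses only the clique shows, by part (a), that $\liminf_n\alpha_n\ge2\gamma/k$.

For $0\le h\le\gamma$ we have $m(h)\le1/k+1/n+\gamma$. Also $c(u)\ge u^2/(2\sinh^2\varepsilon)$, and $\sinh^2\varepsilon=e^{4\gamma}-1$. Setting $u=s\gamma$ in \eqref{aub} gives
\[
\limsup_n\frac{\aub}\gamma\le\max_{0\le s\le1}\Big\{\Big(\frac1k+\gamma\Big)s-\frac{\gamma s^2}{2(e^{4\gamma}-1)}\Big\}.
\]
As $\gamma\to0$, the right side tends to $\max_{0\le s\le1}\{s/k-s^2/8\}$. This is $1/k-1/8$ for $k\le4$, and $2/k^2$ for $k\ge4$. Dividing $2/k$ by these values proves the claim. \hfill$\blacksquare$

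\emph{Formula \eqref{closed}.}
On the complete network, Lemma \ref{cuts}(c) with $\Lambda=n/2$ gives $W(u)\to u$ uniformly on $[0,\gamma]$. By \eqref{mgf}, $u-c(u)=\log\cosh\varepsilon-\log\cosh(b-\varepsilon)$. This increases until $b=\varepsilon$, at which point $u=\frac12\log\cosh2\varepsilon\ge\log\cosh\varepsilon=2\gamma$. So $\aub\to\gamma-c(\gamma)$. Substituting $\sinh^2\varepsilon=e^{4\gamma}-1$ gives the stated value of $c(\gamma)$.

\section{Proof of Theorem \ref{t4}}
Here $\alpha^*=2\gamma$.

\emph{Part (a).}
Let $n=2q$. The first network consists of two disjoint cliques of size $q$. The second is the complete bipartite graph $K_{q,q}$ with a perfect matching removed. Both are vertex-transitive, of degree $q-1$. In the second, every $S$ with $|S|\le q$ satisfies
\[
|\partial S|\ge(q-1)|S|-|S|^2/2\ge(q/2-1)|S| .
\]
Apply Lemma \ref{cuts}(c) to the second network and to each clique of the first. In both cases $\log Z(h)=\theta n(q-1)+n|h|+O(1)$, uniformly in $h$.

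On the second network, Lemma \ref{cuts}(b) and the general bound $\limsup_n\alpha_n\le\alpha^*$ give $\alpha_n\to2\gamma$. On the first, Lemma \ref{cuts}(a) gives $\limsup_n\alpha_n\le\gamma$. A detector that uses one clique attains $\gamma$, by Theorem \ref{t3}(a).

\emph{Part (b).}
Consider a weighted graph on $N$ vertices, with symmetric weights $w_{ab}\ge0$ such that $\sum_{a,b}w_{ab}=1$. For a vertex set $B$, put
\[
\pi_a=\sum_bw_{ab},\qquad\pi(B)=\sum_{a\in B}\pi_a,\qquad w(B)=\sum_{a\in B,\,b\notin B}w_{ab}.
\]
We use a theorem of Raghavendra, Steurer and Tulsiani \cite[Thm.~3.5, with two parts]{rst} in the following form. Assume the Small-Set Expansion Hypothesis. For all $0<\delta<1/2$ and $C>0$, and all sufficiently small $\zeta>0$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(Y)] some $B$ has $\pi(B)=1/2$ and $w(B)\le\zeta$;
\item[(N)] every $B$ with $\delta/2\le\pi(B)\le1-\delta/2$ has $w(B)\ge C\zeta$.
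\end{itemize}
In case (N), their theorem bounds $w(B)$ from below, up to an arbitrarily small additive error, by the cut weight of a Gaussian half-line of the same measure at correlation $1-\zeta/2$. That weight is $\Omega_\delta(\sqrt\zeta)$, as in \cite[Remark 3.4]{rst}, and so exceeds $C\zeta$ for small $\zeta$.

Fix $\delta$, and take $C=4\Lambda_0/\delta$, $\zeta\le\delta$ and $\Lambda=\lfloor\delta/\zeta\rfloor$. Then $\delta/2\le\Lambda\zeta\le\delta$. We may assume that $N$ is large.

Replace each vertex $a$ by a clique $Q_a$ with $\lceil N^4\pi_a\rceil+N^2$ nodes, so that $n=N^4+O(N^3)$. Inside $Q_a$, choose disjoint sets $Q_{ab}$ of size $\lfloor N^4w_{ab}\rfloor$, one for each $b\ne a$. Whenever this size is at least $\Lambda$, join $Q_{ab}$ to $Q_{ba}$ by a $\Lambda$-regular bipartite graph. This builds a simple graph in polynomial time, and each node has at most $\Lambda$ neighbors outside its clique. For $Q_B=\bigcup_{a\in B}Q_a$ we have, uniformly in $B$,
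\[
|Q_B|=(\pi(B)+o(1))n,\qquad|\partial Q_B|=(\Lambda w(B)+o(1))n .
\]

In case (Y), Lemma \ref{cuts}(a), applied to the larger of $Q_B$ and its complement, gives
\[
\alpha_n\le\gamma+4\theta\delta+o(1).
\]

In case (N), take any $S$ with $\delta n\le|S|\le(1-\delta)n$. Let $B=\{a:|S\cap Q_a|\ge|Q_a|/2\}$ and $s=|S\triangle Q_B|$. The edges inside the cliques contribute at least $sN^2/2$ to $|\partial S|$. If $s\ge N^3$, this already exceeds $\Lambda_0n$. Otherwise $s=o(n)$, so $\delta/2\le\pi(B)\le1-\delta/2$, and
\[
|\partial S|\ge|\partial Q_B|-\Lambda s\ge(\Lambda C\zeta-o(1))n\ge(2\Lambda_0-o(1))n .
\]
Lemma \ref{cuts}(b) therefore gives
\[
\alpha_n\ge2\gamma-(4\gamma+2\varepsilon)\delta-o(1).
\]
Choosing $\delta$ small in terms of $\nu$ proves the hardness claim.

Finally, on an isolated clique of size $q\to\infty$, Lemma \ref{cuts}(c) gives
\[
m(h)\ge\frac1{qh}\log\frac{Z(h)}{Z(0)}\to1
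\]
for each fixed $h>0$. Every node of the constructed network lies in a clique of size at least $N^2$. By Griffiths' inequality $\min_im_i(h)\to1$, and so $\kappa(h)\to1$. \hfill$\blacksquare$

\end{document}
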